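\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\rS}{\mathrm{S}}
\newcommand{\rA}{\mathrm{A}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eopt}{\varepsilon_{\mathrm{opt}}}
\newcommand{\logpi}{\pi_{\mathrm{log}}}

\title{An Elementary Proof of the Curse of Policy-induced Data\\ in Batch Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When experimenting on a system is unsafe, a learner must rely on episodes logged by a policy that was fixed beforehand. Xiao, Lee, Dai, Schuurmans and Szepesv\'ari showed that the number of episodes needed is then exponential in the smaller of the horizon and the number of states, whichever logging policy is used. We give a simpler proof. For discounted problems it consists of a pigeonhole step and a coupling, and it holds even when both transitions and rewards are deterministic. Jensen's inequality then gives the finite-horizon bound $\Omega(\rA^{\min(\rS-1,H)}\ln(1/\delta)/\eps^2)$. Neither proof uses relative entropy, and neither loses anything in the constants. We also shorten the proof of the nearly matching upper bound for the plug-in algorithm and improve that bound by a factor of $\rS\rA^2$.
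\end{abstract}

\section{Introduction}

In batch reinforcement learning (RL), a learner must find a good policy for a Markov decision process (MDP) from a fixed data set. Often the data consist of trajectories of a \emph{logging policy} that had to be chosen before anything was known about the system. How many trajectories are needed if this choice is made as well as possible?

\citet{xiao2022} answered this question for MDPs with $\rS$ states and $\rA$ actions. Their main result is that $\Omega(\rA^{L}\ln(1/\delta))$ episodes are needed to find an $\eps$-optimal policy with probability $1-\delta$ in discounted problems. Here $L=\min(\rS-1,H+1)$ and $H$ is the effective horizon. They also give a finite-horizon version with an extra factor of $1/\eps^2$, and an upper bound with essentially the same exponent.

Their proof, which is the simplest complete one we know of, hides a Gaussian reward of unknown sign behind a combination lock. It reduces learning to testing, applies the Bretagnolle--Huber inequality, and computes the relative entropy between the two data distributions by the chain rule. A separate reduction covers small state spaces. A second, inductive construction of the lock covers logging policies that are mixtures.

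We keep the lock and replace the rest by two observations. First, the key can be chosen all at once: one of the $\rA^L$ action sequences has probability at most $\rA^{-L}$, however the logging policy works. Second, the reward needs no noise. The factor $\ln(1/\delta)$ already comes from the chance $(1-\rA^{-L})^m$ that none of $m$ episodes opens the lock. On that event the learner sees the same data under both signs, and so it is wrong for one of them. Noise enters only for the factor $1/\eps^2$ in finite-horizon problems, where Jensen's inequality handles it.

For the upper bound, the original analysis takes union bounds over visit counts and over policies, controls the counts by a Chernoff bound, and treats rare and frequent state-action pairs separately. We replace these steps by one tail bound that holds for every pair, whether or not it was visited.

\section{Notation and Background}

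\paragraph{Notation}
Write $[k]=\{0,\dots,k-1\}$. An MDP has states $[\rS]$, actions $[\rA]$, a transition kernel $P$ and mean rewards $r(s,a)\in[-1,1]$. The reward noise is $1$-subgaussian. Unless we say otherwise, a policy may randomize and may use the history of the current episode. A \emph{memoryless} policy uses only the current state. A \emph{deterministic} policy is a map $[\rS]\to[\rA]$. A \emph{mixture} draws a memoryless policy at the start of each episode and follows it throughout.

Let $\PP^\pi$ and $\EE^\pi$ refer to the trajectory $(S_t,A_t)_{t\ge0}$ of a policy $\pi$ started from $S_0\sim\mu$. The value of $\pi$ is
\[
v^\pi(\mu)=\EE^\pi\sum_{t\ge 0}\gamma^t r(S_t,A_t)
\qquad\text{or}\qquad
v^\pi(\mu)=\EE^\pi\sum_{t=0}^{H-1} r(S_t,A_t)
\]
under the \emph{discounted} criterion with $\gamma\in[0,1)$ or the \emph{$H$-horizon} criterion, respectively. Put $v^*(\mu)=\sup_\pi v^\pi(\mu)$. The effective horizon is $H_{\gamma,\eps}=\lfloor \ln(1/\eps)/\ln(1/\gamma)\rfloor$. For $0<\eps<1$ it is the largest integer $h\ge0$ with $\gamma^h\ge\eps$, where $0^0=1$.

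\section{Batch Policy Optimization}

The learner knows $\rS$, $\rA$ and $\mu$. It fixes a logging policy $\logpi$ and the lengths of $m\ge1$ episodes. The episodes are generated independently by running $\logpi$ from $\mu$. A possibly randomized algorithm then maps the observed states, actions and rewards to a policy.

\begin{definition}[Soundness; \citealp{xiao2022}]
A policy $\pi$ is \emph{good} in an MDP if $v^\pi(\mu)>v^*(\mu)-\eps$. An algorithm is \emph{$(\eps,\delta)$-sound} on the MDP if its output is good with probability greater than $1-\delta$.
\end{definition}

Sample complexity is measured in the worst case over the MDP and over $\mu$. In the lower bounds we may therefore let $\mu$ be the point mass at state $0$.

\section{Lower Bounds}

We assume $\rS,\rA\ge2$, as the original construction does. With one action there is nothing to learn, and with one state a single long episode suffices. All proofs are in the appendix.

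\begin{theorem}[Discounted problems]\label{thm:disc}
Let $\gamma\in[0,1)$, $\eps\in(0,1/2)$, $\delta\in(0,1)$ and $L=\min(\rS-1,H_{\gamma,2\eps}+1)$. For every logging policy there are two MDPs, with deterministic transitions and deterministic rewards, such that an algorithm given $m$ episodes of any lengths can be $(\eps,\delta)$-sound on both only if
\[
m>\frac{\rA^{L}}{2}\,\ln\frac1{2\delta}.
\]
\end{theorem}

\begin{theorem}[Finite-horizon problems]\label{thm:fin}
Let $H\ge1$, $\eps\in(0,1/2)$, $\delta\in(0,1)$ and $L=\min(\rS-1,H)$. For every logging policy there are two MDPs with deterministic transitions such that an algorithm given $m$ episodes of any lengths can be $(\eps,\delta)$-sound on both, under the $H$-horizon criterion, only if
\[
m>\frac{\rA^{L}}{4\eps^2}\,\ln\frac1{4\delta}.
\]
\end{theorem}

These imply Theorems~1 and~2 of \citet{xiao2022}. The explicit bounds behind their $\Omega$-notation are $\rA^L\ln(1/(4\delta))/2$ and $\rA^L\ln(1/(4\delta))/(8\eps^2)$, and ours are larger whenever theirs are positive. Theorem~\ref{thm:disc} also removes all randomness from the MDP, whereas their argument needs random rewards or random transitions.

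\begin{remark}[Large $\delta$]\label{rem:delta}
The form $\Omega(\,\cdots\ln(1/\delta))$ is a statement about small $\delta$. The original bounds are vacuous for $\delta\ge1/4$, and for $\delta$ close enough to one a blind guess is sound for every $\eps$. Still, the order $\rA^L$ persists for each fixed $\delta\in(0,1)$. In the setting of Theorem~\ref{thm:disc}, soundness on all deterministic MDPs requires $m>(1-\delta)^2\rA^L/16$.
\end{remark}

\begin{remark}[Features and warm starts]
Corollaries~1 and~2 of \citet{xiao2022} follow as well. One-hot features of dimension $d=\rS$ represent every value function and are the same in our two MDPs, so they do not help the learner. In each of the two MDPs all values lie in an interval of length $2\eps$, so the logging policy is already $2\eps$-optimal.
\end{remark}

\section{Upper Bounds}

We return to the discounted criterion and, like \citet{xiao2022}, take $r$ to be known. Let $\hat P(\cdot|s,a)$ be the empirical distribution of the states observed right after $(s,a)$, or the zero vector if $(s,a)$ never occurs. Let $\hat v^\pi$ be the value of $\pi$ computed from $(\hat P,r)$. The \emph{plug-in algorithm} returns a deterministic policy $\hat\pi$ such that $\hat v^{\hat\pi}(\mu)\ge\hat v^{\pi}(\mu)-\eopt$ for all deterministic $\pi$.

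\begin{theorem}[Plug-in algorithm]\label{thm:ub}
Fix an MDP, a distribution $\mu$ and $\delta\in(0,1)$. Suppose that $m$ episodes of length $H\ge1$ are logged by the uniform mixture of all deterministic policies. Put $K=\rA^{\min(\rS,H)}$ and $\ell=\ln(2^{\rS}\rS\rA/\delta)$. With probability at least $1-\delta$,
\[
v^*(\mu)-v^{\hat\pi}(\mu)\le\frac{2}{(1-\gamma)^2}\sqrt{\frac{10\,\rS K\ell}{m}}+\frac{4\gamma^{H+1}}{1-\gamma}+\eopt .
\]
In particular, the loss is at most $4\eps+\eopt$ when
\[
\gamma^{H+1}\le\tfrac34(1-\gamma)\eps
\qquad\text{and}\qquad
m\ge\frac{40\,\rS\,\rA^{\min(\rS,H)}\,\ell}{(1-\gamma)^4\eps^2}.
\]
\end{theorem}

Up to logarithms, this replaces the factor $\rS^3\rA^{\min(\rS,H)+2}$ in Theorem~5 of \citet{xiao2022} by $\rS^2\rA^{\min(\rS,H)}$. Their proof uses the episode length through the inequality $\gamma^H\le(1-\gamma)\eps/2$, which implies our condition on $H$.\footnote{Their statement sets $H=H_{\gamma,(1-\gamma)\eps/(2\gamma)}$. Because of the rounding, this gives only $\gamma^{H+1}<(1-\gamma)\eps/(2\gamma)$. Our condition then holds if $\gamma\ge2/3$, and it holds for all $\gamma$ if the episodes are one step longer. The extra step cannot always be omitted. For $\gamma=0.1$ and $\eps=0.003$ the formula gives $H=1$. Let the initial state lead to a state whose two actions lead to absorbing states with rewards $+1$ and $-1$, and let all other rewards be zero. Neither action is observed, and the wrong one loses $2\gamma^2/(1-\gamma)>4\eps$.}

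They leave open whether the uniformly random policy, or some other memoryless policy, logs as efficiently as the mixture. The proof of Theorem~\ref{thm:disc} adapts to show that none does.

\begin{proposition}[Memoryless logging is suboptimal]\label{prop:mem}
Let $\rS\ge3$, $\rA\ge2$, $\gamma=\rS^2/(\rS^2+1)$ and $0<\eps\le1/6$. If the logging policy is memoryless, then $(\eps,\delta)$-soundness on all MDPs requires
\[
m>\tfrac12\,(\rS/2)^{\rS-2}\,\rA^{\rS-1}\ln\tfrac1{2\delta}
\]
episodes, whatever their lengths.
\end{proposition}

For this $\gamma$ and fixed $\rA,\eps,\delta$, the mixture needs only $\mathrm{poly}(\rS)\,\rA^{\rS}$ episodes, by Theorem~\ref{thm:ub}.

\section{Related Work}

The closest work is that of \citet{xiao2022}. The problem and the exponents are theirs. So are the two locks that differ in the sign of one reward, and the uniform mixture together with its coverage property. Our contribution is the shorter analysis and the improvements that come with it.

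Combination locks go back at least to \citet{whitehead1991}, and \citet{li2015} used one to point out that off-policy evaluation can be exponentially hard in the horizon. It is folklore that undirected exploration fails on a lock because it never sees the reward; see, for example, the lecture notes of \citet{foster2023}. Our proof of Theorem~\ref{thm:disc} shows that this idea is enough for the whole theorem, including arbitrary logging policies and the dependence on $\delta$. Exponential lower bounds are also known in other models of batch RL, such as linear function approximation \citep{zanette2021} and trajectory-level labels \citep{ren2026}.

The remaining tools are classical. Bounding the sum of two error probabilities by the overlap of two distributions is the two-point method of \citet{lecam1973}. The Cauchy--Schwarz step in Lemma~\ref{lem:dev} is a device of \citet{delapena1999} for self-normalized martingales; see also Section~4 of \citet{bercu2008}. The union bound over sign vectors is as in \citet{weissman2003}, and the comparison of values is the simulation lemma of \citet{kearns2002}. We carry out each of these steps in full.

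\section{Conclusion}

The exponential cost of passive data has an elementary cause. Some action sequence is rarely tried, and a learner that has not tried it cannot know whether it pays. This accounts for the discounted lower bound in full, and a short calculation extends it to finite horizons. We have not revisited the other results of \citet{xiao2022}, which concern average reward, direct sampling of state-action pairs and pessimism, or their remark on a finite-horizon upper bound. A polynomial gap between the upper and lower bounds remains.

\begin{thebibliography}{99}

\bibitem[Bercu and Touati(2008)]{bercu2008}
B.~Bercu and A.~Touati.
Exponential inequalities for self-normalized martingales with applications.
\emph{Annals of Applied Probability}, 18(5):1848--1869, 2008.

\bibitem[de~la Pe\~na(1999)]{delapena1999}
V.~H. de~la Pe\~na.
A general class of exponential inequalities for martingales and ratios.
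\emph{Annals of Probability}, 27(1):537--564, 1999.

\bibitem[Foster and Rakhlin(2023)]{foster2023}
D.~J. Foster and A.~Rakhlin.
Foundations of reinforcement learning and interactive decision making.
arXiv:2312.16730, 2023.

\bibitem[Hoeffding(1963)]{hoeffding1963}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem[Kearns and Singh(2002)]{kearns2002}
M.~Kearns and S.~Singh.
Near-optimal reinforcement learning in polynomial time.
\emph{Machine Learning}, 49:209--232, 2002.

\bibitem[Le~Cam(1973)]{lecam1973}
L.~Le~Cam.
Convergence of estimates under dimensionality restrictions.
\emph{Annals of Statistics}, 1(1):38--53, 1973.

\bibitem[Li et~al.(2015)]{li2015}
L.~Li, R.~Munos, and Cs.~Szepesv\'ari.
Toward minimax off-policy value estimation.
In \emph{AISTATS}, pages 608--616, 2015.

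\bibitem[Puterman(1994)]{puterman1994}
M.~L. Puterman.
\emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}.
Wiley, 1994.

\bibitem[Ren and Xie(2026)]{ren2026}
X.~Ren and T.~Xie.
When does trajectory-level supervision permit efficient offline reinforcement learning?
arXiv:2606.18531, 2026.

\bibitem[Weissman et~al.(2003)]{weissman2003}
T.~Weissman, E.~Ordentlich, G.~Seroussi, S.~Verd\'u, and M.~J. Weinberger.
Inequalities for the $L_1$ deviation of the empirical distribution.
Technical report, Hewlett-Packard Labs, 2003.

\bibitem[Whitehead(1991)]{whitehead1991}
S.~D. Whitehead.
Complexity and cooperation in Q-learning.
In \emph{ICML}, pages 363--367, 1991.

\bibitem[Xiao et~al.(2022)]{xiao2022}
C.~Xiao, I.~Lee, B.~Dai, D.~Schuurmans, and Cs.~Szepesv\'ari.
The curse of passive data collection in batch reinforcement learning.
In \emph{AISTATS}, 2022.
We refer throughout to the revised version, \emph{The curse of working with policy-induced data in batch reinforcement learning}, arXiv:2106.09973.

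\bibitem[Zanette(2021)]{zanette2021}
A.~Zanette.
Exponential lower bounds for batch reinforcement learning: Batch RL can be exponentially harder than online RL.
In \emph{ICML}, 2021.

\end{thebibliography}

\appendix
\section*{Appendix}

\section{Lower Bound Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:disc}]
\emph{The lock.}
Show the logging policy the states $0,1,\dots,L-1$ in order, with zero rewards in between. Its actions form a random word in $[\rA]^L$. Some word $w=(w_0,\dots,w_{L-1})$ has probability at most $\rA^{-L}$. Call it the \emph{key}.

For $i<L$, let action $w_i$ lead from state $i$ to state $i+1$. Let every other state-action pair lead to state $L$, which is thus absorbing. All rewards are zero except for a \emph{prize} for playing $w_{L-1}$ in state $L-1$. An episode wins the prize exactly when its first $L$ actions spell $w$, and then it wins once, at time $L-1$. While the logging policy is spelling $w$, it sees just the inputs described above. So each logged episode wins with probability at most $\rA^{-L}$.

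\emph{The two signs.}
In the MDP $M_\pm$ let the prize be $\pm2\eps/\gamma^{L-1}$. This lies in $[-1,1]$ because $L-1\le H_{\gamma,2\eps}$. A policy sees the prize only after winning it, so it wins with the same probability $p$ in both MDPs, and its value is $\pm2\eps p$. Both $p=1$ and $p=0$ are attainable. Hence a good policy has $p>1/2$ in $M_+$ and $p<1/2$ in $M_-$. No policy is good in both.

\emph{The coupling.}
Run the logging policy and the algorithm on $M_+$ and on $M_-$ with the same random choices. If no episode wins, the two runs produce the same data and the same output, so at least one of them fails. If each fails with probability less than $\delta$, then
\[
2\delta>\PP(\text{no episode wins})\ge(1-\rA^{-L})^m\ge\exp(-2m/\rA^{L}),
\]
since $1-u\ge e^{-2u}$ for $0\le u\le1/2$. Take logarithms.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fin}]
Use the same lock with $L=\min(\rS-1,H)$. In $M_\pm$ draw the prize from $\mathcal N(\pm\eta,1)$, where $\eta=2\eps$. The values are again $\pm2\eps p$, so no policy is good in both MDPs.

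Let $N$ be the number of winning episodes and $R$ the sum of their prizes. Let $\PP_0$ be the joint law of the data and the output when the prize is $\mathcal N(0,1)$. Only the law of the prize varies, so the corresponding law under $M_\pm$ has density $\exp(\pm\eta R-\eta^2N/2)$ with respect to $\PP_0$. The two failure events cover the sample space. Their probabilities therefore add up to at least the integral of the smaller density, and soundness gives
\[
2\delta>\EE_0\exp\bigl(-\eta|R|-\eta^2N/2\bigr).
\]
Under $\PP_0$ the episode rewards are independent and centered, so $(\EE_0|R|)^2\le\EE_0R^2=\EE_0N\le m/\rA^L$. Put $x=\eta\sqrt{m/\rA^L}$. By Jensen's inequality and $x\le(1+x^2)/2$,
\[
2\delta>e^{-x-x^2/2}\ge e^{-1/2-x^2}>\tfrac12e^{-x^2}.
\]
Thus $4\eps^2m/\rA^L=x^2>\ln(1/(4\delta))$.
\end{proof}

This completes the proofs of both lower bounds. The next two arguments establish the supplementary claims and are not used elsewhere.

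\begin{proof}[Proof of Remark~\ref{rem:delta}]
Consider the MDPs $M_+$ from the proof of Theorem~\ref{thm:disc} for all $\rA^L$ keys $w$. A good policy spells the key with probability above $1/2$, so a policy is good for at most one key. Fix the random choices of the logging policy and of the algorithm. Episode $j$ then attempts a fixed word $W_j$. The data are determined by the longest prefix of $w$ that is also a prefix of some $W_j$. The number of possible such prefixes is at most
\[
\sum_{i=0}^L\min(m,\rA^i)\le\sum_{i=0}^L\sqrt{m\rA^i}<4\sqrt{m\rA^L}.
\]
This also bounds the number of outputs, and hence the number of keys on which the algorithm succeeds. Averaging over the random choices gives $(1-\delta)\rA^L<4\sqrt{m\rA^L}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mem}]
Let $L=\rS-1$ and choose $w_i$ with $u_i:=\logpi(w_i|i)\le1/\rA$. Use the lock with prize $\pm1$ and one change. At each state $i<L-1$, action $w_i$ advances with probability $\theta=1/\rS$ and otherwise stays at $i$. The logging policy gets from such a state to $i+1$ with probability $u_i\theta/(1-u_i+u_i\theta)\le2\theta/\rA$. So an episode wins with probability at most $\rho=(2/\rS)^{\rS-2}\rA^{-(\rS-1)}\le1/2$.

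In $M_+$, always playing the key action has value
\[
\Bigl(\frac{\gamma\theta}{1-\gamma+\gamma\theta}\Bigr)^{\rS-2}=(1+1/\rS)^{-(\rS-2)}>1/e>2\eps.
\]
In $M_-$ the optimal value is $0$. A policy with value $v$ in $M_+$ has value $-v$ in $M_-$. To be good in both, it would need $v>\eps$ and $v<\eps$. The coupling in the proof of Theorem~\ref{thm:disc}, now with the random transitions shared as well, gives $2\delta>e^{-2m\rho}$.
\end{proof}

\section{Upper Bound Proofs}

We use two textbook facts. Hoeffding's lemma states that $\EE e^{x(X-\EE X)}\le e^{x^2/2}$ for every real $x$ and every random variable $X\in[-1,1]$ \citep{hoeffding1963}. Also, a finite discounted MDP has a deterministic optimal policy \citep[Theorem~6.2.10]{puterman1994}.

Let $q(s,a)$ be the probability that a logged episode contains the pair $(s,a)$, and let
\[
d(s,a)=\|\hat P(\cdot|s,a)-P(\cdot|s,a)\|_1\le2.
\]

\begin{lemma}\label{lem:dev}
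For every pair $(s,a)$ and every $x>0$,
\[
\PP\bigl(d(s,a)\ge x\bigr)\le2^{\rS}\exp\bigl(-m\,q(s,a)\,x^2/10\bigr).
\]
\end{lemma}

\begin{proof}
We may assume $x\le2$. Write $q=q(s,a)$. Let $N$ be the number of occurrences of $(s,a)$ in the data, and let $X_1,\dots,X_N$ be the states that follow them. For $f:[\rS]\to\{-1,1\}$ put
\[
Y_f=\sum_{k=1}^N\Bigl(f(X_k)-\sum_{s'}P(s'|s,a)f(s')\Bigr).
\]
We have $\max_fY_f=N\,d(s,a)$, also when $N=0$. So $d(s,a)\ge x$ implies $Y_f\ge xN$ for one of the $2^{\rS}$ functions $f$.

Applying Hoeffding's lemma to one logged transition at a time, conditionally on the past, gives $\EE e^{xY_f-x^2N/2}\le1$. By the Markov and Cauchy--Schwarz inequalities,
\[
\PP(Y_f\ge xN)\le\EE\Bigl[e^{(xY_f-x^2N/2)/2}\,e^{-x^2N/4}\Bigr]\le\bigl(\EE e^{-x^2N/2}\bigr)^{1/2}.
\]
Now $N$ is at least the number of episodes that contain $(s,a)$, which is binomial with parameters $m$ and $q$. Also, $1-e^{-x^2/2}\ge x^2/5$ for $x\le2$, by concavity in $x^2$. Hence
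\[
\EE e^{-x^2N/2}\le\bigl(1-q+qe^{-x^2/2}\bigr)^m\le e^{-mqx^2/5}.
\]
Take square roots and sum over $f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
Apply Lemma~\ref{lem:dev} with $x^2=10\ell/(m\,q(s,a))$ to each pair with $q(s,a)>0$. With probability at least $1-\delta$,
\begin{equation}\label{eq:event}
q(s,a)\,d(s,a)^2\le10\ell/m\qquad\text{for all }(s,a).
\end{equation}
Fix data satisfying \eqref{eq:event}, and let $\pi$ be any deterministic policy.

\emph{Coverage.}
A path of $H$ state-action pairs generated by $\pi$ contains at most $\min(\rS,H)$ distinct states. A uniformly drawn deterministic policy agrees with $\pi$ on all of them with probability at least $1/K$. So the path is at most $K$ times as likely under $\pi$ as under the logging policy. Summing over paths gives $\PP^\pi(S_t=s)\le Kq(s,\pi(s))$ for $t<H$. Therefore
\begin{equation}\label{eq:cover}
\bigl(\EE^\pi d(S_t,A_t)\bigr)^2\le\EE^\pi d(S_t,A_t)^2\le K\sum_sq(s,\pi(s))\,d(s,\pi(s))^2\le\frac{10\,\rS K\ell}{m}.
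\end{equation}

\emph{Values.}
Let $P_\pi$ and $\hat P_\pi$ be the true and estimated state transition matrices of $\pi$. The Bellman equations show that the vector $\Delta=v^\pi-\hat v^\pi$ satisfies
\[
\Delta=\gamma(P_\pi-\hat P_\pi)\hat v^\pi+\gamma P_\pi\Delta .
\]
The rows of $\hat P_\pi$ sum to at most one, so $\|\hat v^\pi\|_\infty\le1/(1-\gamma)$. The first rewards in $v^\pi$ and $\hat v^\pi$ agree, so $\|\Delta\|_\infty\le2\gamma/(1-\gamma)$. Iterating the identity $H$ times and using \eqref{eq:cover}, we get
\begin{align*}
|v^\pi(\mu)-\hat v^\pi(\mu)|
&\le\sum_{t=0}^{H-1}\frac{\gamma^{t+1}}{1-\gamma}\,\EE^\pi d(S_t,A_t)+\frac{2\gamma^{H+1}}{1-\gamma}\\
&\le\frac{1}{(1-\gamma)^2}\sqrt{\frac{10\,\rS K\ell}{m}}+\frac{2\gamma^{H+1}}{1-\gamma}=:B.
\end{align*}
This holds for all deterministic policies at once. Applying it to a deterministic optimal policy $\pi^*$ and to $\hat\pi$ gives
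\[
v^*(\mu)\le\hat v^{\pi^*}(\mu)+B\le\hat v^{\hat\pi}(\mu)+\eopt+B\le v^{\hat\pi}(\mu)+\eopt+2B. \qedhere
\]
\end{proof}

\end{document}
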